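# Identifiability of binned Gaussian mixtures through one differential operator

Claude

*Autonomous unpublished manuscript*

## Plan

1. Introduction
2. Model
3. Discussion
4. Identifiability (complete steps)
5. Complement: optimality of the threshold

## 1. Introduction

### Motivation: how many bins determine a mixture?

- Binning replaces a very large sample by a few counts. [Antonazzo et al. 2021], ABK below, show that diagonal Gaussian mixtures with at most $K_{\max}$ components remain identifiable when each axis has more than $4K_{\max}-3$ cut points. This holds even if only the marginal counts are kept.
- Their proof treats the univariate case and then uses induction on the dimension. Its hard part is quoted from [Valiant 2012, Prop. 11.5]: a nontrivial combination of $N$ Gaussian densities has at most $2N-2$ zeros.
- The aim of this note is a short proof of the whole theorem, **zero count included**. Its tools are Rolle's theorem, the Gaussian moment generating function and linear algebra.

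### Approaches

The earlier proofs of the count go through a *smoothing theorem*: Gaussian convolution does not increase the number of sign changes.

- Heat equation [Kalai et al. 2010; Valiant 2012]

  ↪ The narrowest component is removed, the others are deconvolved, and it is put back as a thin spike. The smoothing theorem is quoted from [Hummel and Gidas 1984].

- Self-contained bounds on sign changes, with equal variances allowed

  ↪ [Zhang and Zhang 2026, Lemmas B.5–B.7] prove linear independence, then the smoothing theorem, then the count. For smoothing, they approximate the Gaussian kernel by convolutions of one-sided exponential kernels.

  ↪ [Nguyen et al. 2026] go through Descartes' rule for exponential sums and a convolution lemma.

- Smoothing theorems that bound zeros

  ↪ See [Darrow 2026, Lemma 6.4] and [arXiv:2612.34252, Lemma 3.2]. The latter has a short inductive proof in which the convolution is written as a Laplace transform.

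### The present proof in a nutshell

1. From Gaussians to a Laplace transform

   ↪ After multiplication by a suitable $e^{x^2/(2s)}$, the narrowest components are pure exponentials. The others form the Laplace transform of a shorter Gaussian combination.

2. From the Laplace transform to the zero count

   ↪ One differential operator of order at most $2N-2$ erases the exponentials and gives the integrand a constant sign. Rolle's theorem concludes.

3. From the zero count to identifiability

   ↪ One product of step functions reads off the weight of any chosen component, in any dimension.

Several ideas are borrowed. Induction on the narrowest component is due to [Kalai et al. 2010], and [Avendaño 2009] has a similar count for polynomials. Removing the sign changes of a Laplace integrand by differentiation is the classical proof of the rule of signs of [Laguerre 1883]; see [Pólya and Szegő 1976, Part V]. The role of linear independence comes from [Yakowitz and Spragins 1968], and the passage to product measures goes back to [Teicher 1967].

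The contribution here is to build the narrowest components into Laguerre's operator, as double roots. The count then takes a single step of induction and no preliminary lemma.

## 2. Model

### Finite Gaussian mixtures

The observations $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^D$, with $n\ge1$ fixed, are independent with density
$$
f(\boldsymbol x;\boldsymbol\psi)=\sum_{k=1}^K\pi_k\,\phi(\boldsymbol x;\boldsymbol\mu_k,\boldsymbol\Sigma_k),\qquad K\le K_{\max}.
$$
The weights are positive and sum to one, and the pairs $(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ are distinct. The mixture is *diagonal* if every $\boldsymbol\Sigma_k$ is.

### Binned and marginal binned data

- On axis $d$, $R_d$ distinct finite cut points split $\mathbb R$ into $R_d+1$ intervals, the *bins*.
- The products of bins are the *cells* $\mathcal B_b$. Their probabilities are $p_b(\boldsymbol\psi)=\int_{\mathcal B_b}f(\boldsymbol x;\boldsymbol\psi)\,d\boldsymbol x$.
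- The binned data $\boldsymbol n$ are the counts in the cells. The marginal binned data $\boldsymbol m$ are the counts in the bins of each axis.

### Identifiability

The binned model is *identifiable* if the law of $\boldsymbol n$ determines $\boldsymbol\psi$, including $K$, up to the order of the components. For the bin-marginal model, replace $\boldsymbol n$ by $\boldsymbol m$. The grid is fixed, and its cut points may lie anywhere.

**Proposition 1 (Binned mixtures – ABK 2021).** *If $R_d>4K_{\max}-3$ for every $d$, the binned model of diagonal mixtures with at most $K_{\max}$ components is identifiable.*

The key is the following count, which is proved in full in Section 4.

**Proposition 2 (Zero count – Kalai et al. 2010; Valiant 2012).** *Let $N\ge1$, let the pairs $(\mu_i,\sigma_i^2)$, $1\le i\le N$, be distinct, and let $w_1,\dots,w_N$ be nonzero reals. Then $u(x)=\sum_{i=1}^N w_i\,\phi(x;\mu_i,\sigma_i^2)$ has at most $2N-2$ real zeros.*

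**Proposition 3 (Bin-marginal mixtures – ABK 2021).** *For any family of mixtures, diagonal or not, identifiability of the binned model implies that of the bin-marginal model. In particular, the latter is identifiable under the assumptions of Proposition 1.*

## 3. Discussion

### Sum-up

| Step | Earlier proofs | This proof |
|---|---|---|
| Smoothing | a separate theorem, quoted or proved first | replaced by identity (2) and Rolle's theorem |
| Approximation | thin spikes (Kalai et al.), exponential kernels (Zhang and Zhang) | none |
| A combination is not identically zero | a separate lemma (Zhang and Zhang) | automatic, since zeros are counted |
| Dimension $D>1$ | induction on $D$ (ABK) | one product of step functions |

### Scope

- The hypotheses and conclusions are those of ABK. Components may share means, variances or whole marginals.
- The threshold cannot be lowered if it is to hold for all grids. Section 5 shows this, and is not needed for the proof.

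## 4. Identifiability (complete steps)

### Proof of Proposition 2

We use strong induction on $N$. Let $s$ be the smallest variance, and number the terms so that $\sigma_i^2=s$ exactly for $i\le r$. Put
$$
\alpha_i=\frac{\mu_i}{\sigma_i^2},\qquad \beta_i=\frac1s-\frac1{\sigma_i^2},\qquad c_i=w_i\,\phi(0;\mu_i,\sigma_i^2)\neq0 .
$$
The pairs $(\alpha_i,\beta_i)$ are distinct, with $\beta_i=0$ for $i\le r$ and $\beta_i>0$ for $i>r$. The function $u$ has the same zeros as
$$
h(x)=e^{x^2/(2s)}u(x)=\sum_{i=1}^N c_i\,e^{\alpha_ix+\beta_ix^2/2}.
$$
Since $e^{\alpha x+\beta x^2/2}$ is the moment generating function of $\mathcal N(\alpha,\beta)$,
$$
h(x)=\sum_{i\le r}c_i\,e^{\alpha_ix}+\int_{\mathbb R} e^{xy}g(y)\,dy,
\qquad g(y)=\sum_{i>r}c_i\,\phi(y;\alpha_i,\beta_i). \tag{1}
$$
Write $\partial=d/dx$. The Gaussian tails of $g$ allow differentiation under the integral, so for every polynomial $P$,
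$$
P(\partial)h(x)=\sum_{i\le r}c_i\,P(\alpha_i)\,e^{\alpha_ix}+\int_{\mathbb R} e^{xy}P(y)g(y)\,dy. \tag{2}
$$
We choose $P$, a product of at most $2N-2$ real linear factors, so that (2) never vanishes.

- **If $r=N$** (which covers $N=1$), then $g=0$ and the $\alpha_i$ are distinct. With $P(y)=\prod_{i<N}(y-\alpha_i)$, expression (2) equals $c_NP(\alpha_N)e^{\alpha_Nx}\ne0$.

- **If $r<N$**, then $g$ has at most $2(N-r)-2$ zeros by induction. Let $z_1,\dots,z_q$ be those at which it changes sign, and take
$$
P(y)=\prod_{i\le r}(y-\alpha_i)^2\prod_{j\le q}(y-z_j),\qquad \deg P=2r+q\le 2N-2 .
$$
The sum in (2) disappears. The function $Pg$ never changes sign and has finitely many zeros, so the integral is nonzero for every $x$.

For a smooth function $v$ and a real $a$, Rolle's theorem puts a zero of $(\partial-a)v=e^{ax}(e^{-ax}v)'$ strictly between any two zeros of $v$. Each factor of $P(\partial)$ therefore loses at most one zero. Since $P(\partial)h$ has no zeros, $h$ has at most $\deg P\le2N-2$. ∎

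### Proof of Proposition 1

Let $\boldsymbol\psi$ and $\boldsymbol\psi^*$ give the same law to $\boldsymbol n$. They then have the same cell probabilities $p_b=\mathbb E[n_b]/n$. Let $S_d$ be the set of univariate densities that occur as the $d$-th marginal of a component of either mixture. It has at most $2K_{\max}$ elements.

The vectors of bin probabilities of the elements of $S_d$ are linearly independent. Otherwise, a nontrivial combination of these densities would have integral zero on every bin, and hence a zero inside every bin. That makes $R_d+1\ge4K_{\max}-1$ zeros, whereas Proposition 2 allows at most $4K_{\max}-2$.

Now fix a component $\gamma(\boldsymbol x)=\prod_d\gamma_d(x_d)$ of either mixture. By this independence, there is a function $t_d$, constant on each bin of axis $d$, whose integral is $1$ against $\gamma_d$ and $0$ against every other element of $S_d$.

Put $T(\boldsymbol x)=\prod_d t_d(x_d)$. Any component other than $\gamma$ differs from it in some factor. So $T$ has integral $1$ against $\gamma$ and $0$ against every other component of either mixture. Hence
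$$
\int T(\boldsymbol x)f(\boldsymbol x;\boldsymbol\psi)\,d\boldsymbol x=\text{the weight of }\gamma\text{ in }\boldsymbol\psi\quad(0\text{ if }\gamma\text{ is absent}),
$$
and likewise for $\boldsymbol\psi^*$. The two integrals are equal because $T$ is constant on each cell. The two mixtures therefore have the same components with the same weights. ∎

### Proof of Proposition 3

All $n$ observations fall in the cell $\mathcal B_b$ exactly when each of its $D$ bins has marginal count $n$. This event depends only on $\boldsymbol m$ and has probability $p_b(\boldsymbol\psi)^n$. So the law of $\boldsymbol m$ determines every $p_b(\boldsymbol\psi)$, and hence the multinomial law of $\boldsymbol n$. ∎

## 5. Complement: optimality of the threshold

**Proposition 4 (Sharpness).** *If $R_d\le4K_{\max}-3$ for some $d$, there is a grid with these numbers of cut points on which the binned diagonal model is not identifiable.*

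The construction uses the thin spikes of [Kalai et al. 2010]. For the analogous question about moments, see [Gandhi and Borns-Weil 2016].

*Proof.* Let $F$ and $F^*$ be distribution functions of univariate Gaussian mixtures. Suppose that $F-F^*$ takes strictly alternating signs at $x_0<\dots<x_m$, and is positive at $x_j$ and negative at $x_{j+1}$. Let $z\in(x_j,x_{j+1})$ be a zero, and replace $F$ by $(1-\varepsilon)F+\varepsilon\mathbf 1_{[z,\infty)}$.

For small $\varepsilon>0$ the signs at the $x_i$ are unchanged. The new difference has left limit $-\varepsilon F(z)<0$ and right limit $\varepsilon(1-F(z))>0$ at $z$. It therefore alternates at $m+3$ points other than $z$. These signs persist when the atom at $z$ is replaced by a sufficiently narrow Gaussian. One more component thus gives two more sign changes.

Start from $\mathcal N(0,2)$ and $\mathcal N(0,1)$, with $x_0=-1$ and $x_1=1$. Add $K_{\max}-1$ components to $F$, and then as many to $F^*$. The roles can be exchanged because crossings in both directions exist after the first addition.

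The resulting distribution functions are different, yet they agree at $4K_{\max}-3$ points. Choose the cut points of axis $d$ among these, and give every component the same Gaussian factor on the other axes. The two mixtures then have the same cell probabilities. ∎
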